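# The Optimal Cost of Joint Mode Inference in Classifier Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting with a probabilistic classifier chain under the subset 0/1 loss requires a search for the joint mode. Dembczyński, Waegeman and Hüllermeier showed that, for $m$ labels, a regret of $2^{-k}-2^{-m}$ is attainable with $\mathcal O(m2^k)$ evaluations of the base classifiers. In this paper, we replace this bound by the optimal trade-off. Let $d=m-\log_2(1/\epsilon)$. As a main result, we show that $(d-\log_2 d+\mathcal O(1))/(4\epsilon)+\mathcal O(m)$ evaluations are necessary and sufficient for an expected regret of $\epsilon$. Asymptotically, this is a quarter of the optimal deterministic cost, which we determine for all $m$ and $\epsilon$ to within $m$ evaluations. In addition, we prove that a random order of the labels lowers the leading constants from $1$ to at most $2/5$ for a guaranteed regret, and from $1/4$ to at most $2/15$ for the expected regret. Finally, we show that an optimized order is asymptotically no better than a random one in the worst case.

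## 1 INTRODUCTION

Classifier chains [12] model dependencies in multi-label classification by predicting each label from the features and the preceding labels. In probabilistic classifier chains (PCC) [2], the base classifiers define a distribution on all $2^m$ label vectors. Its mode is the optimal prediction for the subset 0/1 loss, and one would like to approach this prediction with few calls to the base classifiers.

The basic guarantee is Theorem 2 of Dembczyński, Waegeman and Hüllermeier [4]. Given perfect probability estimates, their $\epsilon$-approximate algorithm has regret at most $2^{-k}-2^{-m}$ after $\mathcal O(m2^k)$ iterations. This amounts to about $m/\epsilon$ evaluations for regret $\epsilon$. The analysis was extended to general label trees and imperfect estimates in [3]. Other inference methods use beam search [6], A\* search [8], Monte Carlo tree search [10], or the best of $n$ independent samples [11].

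Much less is known about optimality. Exact decoding takes exponentially many queries [14]. Shorvon et al. [13] obtain optimal rates among methods that rely on independent samples. For large $m$, the best of $n$ such samples has a worst-case expected regret of about $\max_p p(1-p)^n\approx 1/(en)$, which corresponds to $m/(e\epsilon)$ evaluations. To our knowledge, the optimal cost of a given regret has not been determined. Neither has its dependence on the label order, an issue raised for greedy search in [4].

In this paper, we address both problems, with the outcome summarized in Table 1. After the definitions in Section 2, we give in Section 3 an algorithm that retains the regret bound of [4] in every run and divides it by four in expectation. We prove that it is optimal up to second order, and we determine the deterministic cost almost exactly. Section 4 shows that both lower bounds are overcome by a random label order, and gives an asymptotically optimal algorithm for that setting. When $\log(1/\epsilon)=o(m)$, the gains are constant factors, and our lower bounds show that larger gains are impossible.

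**Table 1.** Leading coefficient of $m/\epsilon$ in the cost of inference, for $\epsilon\to0$ and $\log(1/\epsilon)=o(m)$.

| | Regret $\le\epsilon$ in every run | Expected regret $\le\epsilon$ |
|---|---|---|
| Earlier methods | $1$ | $1/e$ |
| Optimum, given order | $1$ | $1/4$ |
| Optimum, random or best order | $c_{\rm sure}\in[9/32,\,2/5]$ | $c_{\rm exp}\in[1/10,\,2/15]$ |

## 2 PROBABILISTIC CLASSIFIER CHAINS

We fix an instance $\boldsymbol x$ and omit it from the notation. We write $\log$ for $\log_2$, and $[\![\cdot]\!]$ for the indicator of a predicate.

### 2.1 The Probability Tree

The nodes of the probability tree are the binary words $v$ of length $|v|\le m$, and its leaves are the label vectors. A *chain* assigns to each internal node $v$ a number $f(v)\in[0,1]$, the probability that the next label equals 1. The *mass* of a node is defined by
$$\mathbf P(\emptyset)=1,\qquad \mathbf P(v1)=\mathbf P(v)f(v),\qquad \mathbf P(v0)=\mathbf P(v)(1-f(v)).$$
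As in [4], we assume that $\mathbf P$ is the true conditional distribution. This assumption is relaxed in Section 3.4. If $p^*$ is the mass of a mode $\boldsymbol y^*$, the regret of a prediction $\hat{\boldsymbol y}$ for the subset 0/1 loss is $p^*-\mathbf P(\hat{\boldsymbol y})$.

Greedy search from a node $v$ repeatedly moves to a heavier child. With at most $m$ evaluations of $f$, it reaches a leaf of mass at least
$$g(v)=\mathbf P(v)\,2^{|v|-m}.\tag{1}$$

### 2.2 The Cost of Inference

An inference algorithm may evaluate $f$ at arbitrary internal nodes, adaptively and using randomization, and may return any leaf. Its *cost* is the number of evaluations. Expanding one node in the algorithm of [4] costs one evaluation.

An algorithm is *$\epsilon$-accurate of type* sure if, for every chain, its regret is at most $\epsilon$ with probability one. It is *$\epsilon$-accurate of type* exp if, for every chain, its expected regret is at most $\epsilon$. The second notion suffices to bound the excess risk of the resulting classifier by $\epsilon$.

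For $\star\in\{{\rm sure},{\rm exp}\}$, let $C_\star(m,\epsilon)$ be the infimum, over algorithms of that type, of the worst-case expected cost. We associate with the two types the nondecreasing functions
$$w_{\rm sure}(t)=[\![t>1]\!],\qquad w_{\rm exp}(t)=1-\frac1{\max(t,1)}\qquad(t\in\mathbb R).$$
Both are bounded by $\max(t,0)$.

## 3 INFERENCE FOR A GIVEN LABEL ORDER

We start with the algorithm that strengthens the theorem of [4]. We then derive matching lower bounds, treat deterministic inference, and consider imperfect estimates.

### 3.1 Grid Search

Assign the interval $[0,1)$ to the root, and split the interval of each node between its children in proportion to their masses. Each node $v$ then has a half-open interval $I_v$ of length $\mathbf P(v)$, which is known once its proper ancestors have been evaluated.

Algorithm 1 follows the nodes whose intervals meet a randomly shifted grid. This device is systematic sampling [7], introduced for sequence models as arithmetic sampling in [15]. We combine it with pruning and with a pilot sample that sets the spacing of the grid. If heavy nodes tend to lie deep in the tree, paths are expensive to follow, but the pilot then tends to find a better leaf, which permits a coarser grid.

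**Algorithm 1** Grid search with parameter $\delta$

```
draw a leaf Y from the chain
z  ← a prefix of Y (root and Y included) maximizing g
y0 ← greedy search from z;  b ← P(y0);  s ← δ + b
draw U uniformly from [0,1);  G ← { s(U+i) : i = 0,1,2,... }
from the root downward, evaluate every internal node v
    such that P(v) > δ/4 and I_v meets G
return the heaviest leaf among y0 and the children of these nodes
```

**Theorem 1** *Let $0<\delta\le1$. For every chain, Algorithm 1 has the following properties.*

*(i) Its regret is always less than $\delta$, and its expected regret is at most $\delta/4$.*

*(ii) Its cost is always at most $2m+\sum_{j=0}^{m-1}\min(2^j,n)$, where $n=\lceil1/(\delta+2^{-m})\rceil$.*

*(iii) If $d=m-\log(1/\delta)\ge1$, its expected cost is at most $(d-\log d+7)/\delta+2m$.*

Proof: Given the pilot sample, $I_v$ meets $G$ with probability $\min(1,\mathbf P(v)/s)$, and it always does so if $\mathbf P(v)\ge s$.

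(i) The claim is clear if $p^*\le\delta/4$. Otherwise, a mode is returned whenever $I_{\boldsymbol y^*}$ meets $G$, so the regret is zero if $p^*\ge s$. If $p^*<s$, the regret is at most $p^*-b<\delta$, and its conditional expectation is at most
$$\frac{(p^*-b)(s-p^*)}{s}\le\frac{(s-b)^2}{4s}\le\frac\delta4 .$$

(ii) Computing $b$ costs at most $2m$. By (1), $b\ge g(\emptyset)=2^{-m}$, so at most $n$ grid points lie in $[0,1)$. Since the intervals at a given depth are disjoint, at most $\min(2^j,n)$ further nodes are evaluated at depth $j$.

(iii) Let $\kappa=\lceil\log(1/\delta)\rceil$. Fewer than $2/\delta$ nodes have depth less than $\kappa$. Let $J$ be the number of depths $j\in\{\kappa,\dots,m-1\}$ at which the prefix of $Y$ has mass greater than $\delta/4$. Then $0\le J\le d$, and
$$\bar J:=\mathbb EJ=\sum_{\kappa\le|v|<m}\mathbf P(v)\,[\![\mathbf P(v)>\delta/4]\!].$$
The expected number of grid evaluations at depths $\ge\kappa$ is therefore at most $\bar J\,\mathbb E[1/s]$.

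If $J\ge1$, the prefix of length $\kappa+J-1$ has mass greater than $\delta/4$, so (1) gives $b\ge\delta\,2^{J-d-3}$. This also holds for $J=0$, because $b\ge2^{-m}=\delta2^{-d}$. Using $1/(1+u)\le1-u/2$ for $u\in[0,1]$, followed by Jensen's inequality, we obtain
$$\delta\,\bar J\,\mathbb E[1/s]\le\bar J-\bar J\,2^{\bar J-d-4}.\tag{2}$$
Write $\bar J=d-\log d+5+t$. If $t>0$, then $\bar J\ge d/2$, and the subtracted term in (2) is at least $(d/2)\,2^{t+1}/d=2^t\ge t$. For either sign of $t$, the right-hand side of (2) is thus at most $d-\log d+5$. Adding the three contributions proves (iii). ∎

The choice $\delta=2^{-k}-2^{-m}$ gives a direct comparison with Theorem 2 of [4].

**Corollary 1** *Let $1\le k<m$. With at most $(m-k+1)2^k+2m$ evaluations, Algorithm 1 finds a prediction whose regret is always less than $2^{-k}-2^{-m}$ and is at most $\frac14(2^{-k}-2^{-m})$ in expectation.*

### 3.2 Matching Lower Bounds

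Call an internal node $v$ *forced* if $\mathbf P(v)>0$ and $f(v)\in\{0,1\}$. The next lemma shows that heavy forced nodes must be paid for on every chain. Its proof follows the pattern of block sensitivity arguments [9] and of the optimality proof for A\* [1].

**Lemma 1** *On every chain, an $\epsilon$-accurate algorithm of type $\star$, with $\epsilon>0$, has expected cost at least*
$$\sum_{v\text{ forced}}w_\star\!\left(\frac{\mathbf P(v)-p^*}{\epsilon}\right)-1.$$

Proof: For a forced node $v$, let $B_v$ consist of $v$ and the whole subtree rooted at its child of mass zero. These sets are disjoint, since a node of mass zero has a unique deepest ancestor of positive mass. By changing $f$ only on $B_v$, we obtain a chain $f_v$ that sends the entire mass $\mathbf P(v)$ to one leaf of $B_v$.

Say that a run *touches* $B_v$ if it evaluates or returns a node of $B_v$. If a run on $f$ does not touch $B_v$, the run on $f_v$ with the same random choices is identical. Its output has mass at most $p^*$ under $f_v$, so its regret is at least $\mathbf P(v)-p^*$. By accuracy on $f_v$, the run on $f$ must therefore touch $B_v$ with probability at least $w_\star((\mathbf P(v)-p^*)/\epsilon)$. Each evaluation touches at most one of the sets, and so does the output. ∎

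For $0\le h<m$ and $1\le N\le2^h$, we define a chain $H(N,h)$ as follows. Write $0,\dots,N-1$ with $h$ binary digits, least significant digit first. Give each of these $N$ nodes mass $1/N$, spread uniformly over the leaves below it. At each depth $j\le h$, exactly $\min(2^j,N)$ nodes have positive mass, and
$$\frac1N-p^*=\Delta(N,h):=\frac{1-2^{h-m}}{N}.$$

**Theorem 2** *Let $2^{1-m}\le\epsilon\le1/4$ and $d=m-\log(1/\epsilon)$. Then*
$$\frac{d-\log d-3}{\epsilon}-m\;\le\;C_{\rm sure}(m,\epsilon)\;\le\;\frac{d-\log d+7}{\epsilon}+2m,$$
$$\frac{d-\log d-3}{4\epsilon}-m\;\le\;C_{\rm exp}(m,\epsilon)\;\le\;\frac{d-\log d+9}{4\epsilon}+2m.$$

Proof: The upper bounds follow from Theorem 1 with $\delta=\epsilon$ and $\delta=4\epsilon$.

For the lower bounds, let $D=d-\log d\le m$. We may assume $D>3$, which implies $d>4$. Take $h=m-\lceil\log d\rceil$. For $1\le N\le1/\epsilon$, we have $h-\lceil\log N\rceil\ge D-2$. The chain $H(N,h)$ has $N$ forced nodes of mass $1/N$ at each depth from $\lceil\log N\rceil$ to $h-1$. By Lemma 1, the expected cost on this chain is at least
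$$N(D-2)\,w_\star\big(\Delta(N,h)/\epsilon\big)-1,\qquad\text{where }\ \Delta(N,h)\ge\frac{1-1/d}{N}.$$
For type sure, choose $N=\lceil(1-1/d)/\epsilon\rceil-1$. Then $\Delta>\epsilon$, and the weight is 1. For type exp, choose $N=\lfloor(1-1/d)/(2\epsilon)\rfloor$. Then $\Delta\ge2\epsilon$, and the weight is at least $1/2$. In both cases $N\ge1$, and rounding lowers $N$ by at most one. The claims follow from $(1-1/d)(D-2)\ge D-3$ and $D\le m$. ∎

Thus, for a single value of $\delta$, Algorithm 1 is simultaneously optimal for the guaranteed regret $\delta$ and for the expected regret $\delta/4$, up to $\mathcal O(1/\delta+m)$ evaluations.

### 3.3 Deterministic Search

For a guaranteed regret, the error term of order $1/\epsilon$ can be removed. Algorithm 2 is a standard best-first branch-and-bound search in which (1) serves as the lower bound.

**Algorithm 2** Deterministic search

```
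Q ← {root};  z ← root
while a heaviest node v of Q has P(v) > g(z) + ε do
    evaluate v and replace it in Q by its two children
    z ← a maximizer of g among z and these children
end while
return greedy search from z
```

With the convention $\max\emptyset=0$, define
$$F(m,\epsilon)=\max\Big\{\sum_{j=0}^h\min(2^j,N)\;:\;0\le h<m,\ 1\le N\le2^h,\ \Delta(N,h)>\epsilon\Big\}.$$

**Theorem 3** *For all $m\ge1$ and $\epsilon\ge0$,*
$$F(m,\epsilon)-m\le C_{\rm sure}(m,\epsilon)\le F(m,\epsilon)+m,$$
*and Algorithm 2 satisfies the upper bound.*

Proof: A leaf $v\in Q$ has $\mathbf P(v)=g(v)\le g(z)$, so the loop evaluates internal nodes only. The set $Q$ always contains a prefix of $\boldsymbol y^*$. At termination, therefore, $p^*\le g(z)+\epsilon$, and the regret is at most $\epsilon$ by (1).

Suppose that the loop evaluates at least one node. Let $\theta$ be the mass of the last such node, and $h$ the largest depth of any of them. All these nodes have mass at least $\theta$. Just before the last evaluation we have $g(z)\ge\theta2^{h-m}$, and hence $\theta(1-2^{h-m})>\epsilon$. Put $N=\min(\lfloor1/\theta\rfloor,2^h)$. Then $\Delta(N,h)>\epsilon$, and at most $\min(2^j,N)$ nodes are evaluated at depth $j\le h$. The loop thus costs at most $F(m,\epsilon)$, and the greedy search at most $m$.

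For the lower bound, assume $F(m,\epsilon)>0$ and let $f=H(N,h)$ for a maximizing pair. Consider the $F(m,\epsilon)$ nodes of positive mass and depth at most $h$. For each such $v$, we construct a set $B_v$ inside the subtree of $v$ such that changing $f$ on $B_v$ creates a leaf of mass at least $1/N$.

- If $v$ is forced, take $B_v$ from Lemma 1.
- If $|v|=h$, let $B_v$ consist of $v$ and the subtree of $v0$. Send the whole mass of $v$ to one leaf of that subtree.
- Otherwise, $|v|<h$ and both children have positive mass. At every such node, mark one child of smallest mass. Starting from the marked child of $v$, follow unmarked children of positive mass to a node $u(v)$ of depth $h$. Let $B_v$ consist of $v$ and the subtree of $u(v)1$. Doubling the probability of the marked child of $v$ gives $u(v)1$ mass $1/N$, which we send to one leaf.

The map $u$ is injective, because $v$ is the parent of the last marked node on the path to $u(v)$. Hence all the sets $B_v$ are disjoint.

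Suppose that a run on $f$ evaluates no node of $B_v$ and returns a leaf that is not below $v$. On the modified chain, the same run has regret at least $\Delta(N,h)>\epsilon$, so this event has probability zero. The output lies below at most $m$ of the nodes $v$. The cost is therefore at least $F(m,\epsilon)-m$ almost surely. ∎

### 3.4 Imperfect Estimates

The cost bounds of this section hold for every chain, whether or not it is correct. The regret bounds are stable under errors in the base classifiers, with a penalty that does not depend on $m$.

**Proposition 1** *Suppose that, at every internal node, the estimated and the true conditional probability lie in $(0,1)$ and their natural log-odds differ by at most $\eta$. Then the true regret of any prediction exceeds its regret under the estimated distribution $\hat{\mathbf P}$ by at most $2\eta/e$.*

Proof: An edge with log-odds $z$ contributes $\phi(z)=\ln(1+e^{-z})$ to $-\ln\mathbf P(\boldsymbol y)$. Since $u/(1+u)\le\ln(1+u)$ for $u>0$, we have $|(\ln\phi)'|\le1$. Each contribution, and hence their sum, changes by a factor in $[e^{-\eta},e^{\eta}]$. The function $t\mapsto\exp(-e^t)$ is $(1/e)$-Lipschitz, so $|\mathbf P(\boldsymbol y)-\hat{\mathbf P}(\boldsymbol y)|\le\eta/e$ for every leaf. Apply this to $\boldsymbol y^*$ and to the prediction. ∎

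## 4 THE ROLE OF THE LABEL ORDER

The chains $H(N,h)$ are difficult because the labels that break up their heavy nodes come last. In a random order, this is unlikely. We first characterize the optimal cost in that setting by an extremal problem, and then bound its value.

### 4.1 Random versus Optimized Orders

Let $\mu$ be a finite nonnegative measure on $\{0,1\}^n$ with total mass $|\mu|$. Each order $\sigma$ of the coordinates defines a tree with node masses $\mu(v)$. For a uniformly random $\sigma$, put
$$W_\star(\mu,b)=\mathbb E_\sigma\sum_{|v|<n}w_\star(\mu(v)-b),\qquad c_\star=\sup\frac{W_\star(\mu,b)}{(n+1)|\mu|}.\tag{3}$$
The supremum is over $n\ge1$, $b>0$, and nonzero $\mu$ whose point masses are all at most $b$. Since $w_\star(t)\le\max(t,0)$, we have $c_\star\le1$.

Algorithm 3 is a threshold search as in [4], with the threshold set by a pilot sample. Its randomization by the reciprocal of a uniform variable resembles priority sampling [5].

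**Algorithm 3** Threshold search

```
draw r = ⌊ε^(−2/3)⌋ independent leaves from the chain
y0 ← the heaviest of them;  b ← P(y0)
type sure:  θ ← b + ε
type exp:   θ ← b + ε/U, with U uniform on (0,1]
from the root downward, evaluate every internal node v with P(v) > θ
return the heaviest leaf among y0 and the children of these nodes
```

An optimized order may depend on the joint distribution of instances and labels. As usual for a classifier chain, it is the same for all instances.

**Theorem 4** *Let $\star\in\{{\rm sure},{\rm exp}\}$.*

*(i) For $0<\epsilon\le1/8$, Algorithm 3 is $\epsilon$-accurate of type $\star$. For every $\mathbf P$ and a uniformly random label order, its expected cost is at most*
$$(c_\star+4\epsilon^{1/3})\,\frac{m+1}{\epsilon}.$$
*In particular, for every data distribution, some fixed order satisfies this bound on average over $\boldsymbol x$.*

*(ii) For every $\xi>0$, there are $\epsilon_0,K>0$ with the following property. If $\epsilon\le\epsilon_0$ and $m\ge K\log(1/\epsilon)$, there is a data distribution on which, for every label order, every $\epsilon$-accurate algorithm of type $\star$ has average cost at least $(c_\star-\xi)m/\epsilon$.*

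Proof: We drop the index $\star$.

(i) Given $b$, a node $v$ exceeds the threshold with probability $w((\mathbf P(v)-b)/\epsilon)$. The regret is at most $p^*-b$, and it is zero if $p^*>\theta$. Accuracy of either type follows from $t(1-w(t))\le1$.

The distribution of $b$ is the same for all orders, so $b$ is independent of $\sigma$. Let $\gamma=\epsilon^{1/3}\le1/2$. Define a measure by $\mathbf P'(\boldsymbol y)=\min(\mathbf P(\boldsymbol y),b)$, and put $\omega=1-|\mathbf P'|$. Then $\mathbb E\omega$ is at most the probability that one further sample is strictly heavier than all $r$ pilot samples. By symmetry, $\mathbb E\omega\le1/(r+1)\le\gamma^2$.

For real $t$ and $u\ge0$,
$$w(t+u)\le w\Big(\frac t{1-\gamma}\Big)+\frac u\gamma .$$
For $w_{\rm sure}$, this holds because $t+u>1$ implies $t>1-\gamma$ or $u>\gamma$. For $w_{\rm exp}$, it holds because this function is nondecreasing, 1-Lipschitz, and zero on $(-\infty,0]$.

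Apply the inequality with $t=(\mathbf P'(v)-b)/\epsilon$ and $u=(\mathbf P(v)-\mathbf P'(v))/\epsilon$, and sum over internal nodes. The values of $u$ add up to $\omega/\epsilon$ at each depth. Using (3) for the measure $\mathbf P'/((1-\gamma)\epsilon)$, we bound the expected cost by
$$rm+\frac{c\,(m+1)}{(1-\gamma)\epsilon}+\frac{m\,\mathbb E\omega}{\gamma\epsilon}\le\big(\gamma+c(1+2\gamma)+\gamma\big)\frac{m+1}\epsilon .$$
Since $c\le1$, this is the stated bound. Averaging over $\boldsymbol x$ gives the assertion about a fixed order.

(ii) We may assume $\xi<c$. Fix $n,\mu,b$ for which the ratio in (3) is at least $c-\xi/2$, and put $N=\lceil1/(\epsilon|\mu|)\rceil$.

For small $\epsilon_0$ and large $K$, there are words $\boldsymbol z_1,\dots,\boldsymbol z_N\in\{0,1\}^{m-n}$ with pairwise Hamming distances at least $(m-n)/4\ge m/5$. Indeed, two random words violate this with probability at most $e^{-(m-n)/8}$ by Hoeffding's inequality, and a union bound applies. Set $\mathbf P(\boldsymbol z_i,\boldsymbol y)=\epsilon\mu(\boldsymbol y)$ for $i<N$. Set $\mathbf P(\boldsymbol z_N,\boldsymbol y)=\lambda\epsilon\mu(\boldsymbol y)$, where $\lambda\in(0,1]$ makes the total mass one. Then $p^*\le\epsilon b$.

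Call the $n$ labels carrying $\mu$ *special*. For a random order, let $S_j$ be the set of special labels among the first $j$ labels, and put
$$A_j=\sum_{a\in\{0,1\}^{S_j}}w(\mu(a)-b)\le|\mu|,$$
where $\mu(a)$ is a marginal mass. The relative order of the special labels is uniform and independent of their set of positions. For each $i\le n$, the expected number of $j\in\{0,\dots,m\}$ with $|S_j|=i$ is $(m+1)/(n+1)$. Moreover, $A_j=0$ if $|S_j|=n$. Therefore
$$\mathbb E\sum_{j<m}A_j=\frac{m+1}{n+1}\,W(\mu,b)\ge(c-\xi/2)\,m|\mu|.$$

Let $\ell=\lceil15\ln N\rceil$. Except with probability at most $N^2(4/5)^\ell\le1/N$, the first $\ell$ labels distinguish all the words $\boldsymbol z_i$. Suppose they do, and consider a depth $\ell\le j<m$ at which the next label is not special. Every node of positive mass at this depth belongs to a single word and is forced. These nodes contribute at least $(N-1)A_j$ to the sum in Lemma 1. Averaged over the order, the cost is consequently at least
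$$(N-1)|\mu|\,\Big((c-\xi/2)m-\ell-n-\frac mN\Big)-1.$$
As $(N-1)|\mu|\ge1/\epsilon-|\mu|$, this is at least $(c-\xi)m/\epsilon$ for small $\epsilon_0$ and large $K$.

Finally, let $\boldsymbol x$ be a uniformly random permutation of the labels, and let the conditional distribution given $\boldsymbol x$ be $\mathbf P$ permuted by $\boldsymbol x$. Any fixed label order then acts on $\mathbf P$ as a uniformly random order. Since Lemma 1 holds for each chain separately, the same bound applies. ∎

### 4.2 The Gain from Reordering

It remains to show that $c_{\rm sure}$ and $c_{\rm exp}$ are smaller than the constants $1$ and $1/4$ of Theorem 2. We use a potential that decreases when a node is split. For a function $\Psi$, write
$$L_\Psi(M,a)=\Psi(M)-\Psi(a)-\Psi(M-a).$$

**Lemma 2** *Let $b>0$, and let $\Psi:[0,\infty)\to[0,\infty)$ be such that $\Psi(0)=0$ and $\Psi(M)/M$ is nondecreasing. Suppose that*
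$$\Psi(M)+(M-b)\frac{L_\Psi(M,a)}a\ge w_\star(M-b)\qquad\text{for }M>1+b,\ \ 0<a\le M/2.\tag{4}$$
*Then $W_\star(\mu,b)\le(n+1)\Psi(|\mu|)$ for every $\mu$ on $\{0,1\}^n$ with point masses at most $b$.*

Proof: Monotonicity of $\Psi(M)/M$ implies $L_\Psi\ge0$. We use induction on $n$, the case $n=0$ being trivial. Let $M=|\mu|$, and let $a_i\le M/2$ be the mass of the minority value of coordinate $i$, with ties broken arbitrarily. All points but one take a minority value in some coordinate, so
$$\sum_ia_i\ge M-b.\tag{5}$$
Conditioning on the first coordinate of the order and applying the induction hypothesis to both children gives
$$W_\star(\mu,b)\le w_\star(M-b)+\sum_{i=1}^n\big(\Psi(a_i)+\Psi(M-a_i)\big)=w_\star(M-b)+n\Psi(M)-\sum_{i=1}^nL_\Psi(M,a_i).$$
If $w_\star(M-b)\le\Psi(M)$, we are done. Otherwise $M>1+b$, and (4) gives
$$L_\Psi(M,a_i)\ge a_i\,\frac{w_\star(M-b)-\Psi(M)}{M-b}.$$
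Summing over $i$ and using (5) completes the induction. ∎

**Theorem 5** *The constants in Theorem 4 satisfy*
$$\frac9{32}\le c_{\rm sure}\le\frac25,\qquad\frac1{10}<c_{\rm exp}\le\frac2{15}.$$

Proof: *Lower bounds.* Give each point of $\{0,1\}^3$ a mass $b>1/3$. The root and its two children have mass greater than $1+b$, so $c_{\rm sure}\ge3/(32b)$. Now let $b$ decrease to $1/3$.

Next, put mass $b=A/n$ on the zero vector and on each unit vector of $\{0,1\}^n$. In any order, the all-zero prefixes contribute $\sum_{i=1}^nw_{\rm exp}(ib)$. Letting $n\to\infty$ yields
$$c_{\rm exp}\ge\frac1{A^2}\int_0^Aw_{\rm exp}(t)\,dt=\frac{A-1-\ln A}{A^2}\qquad(A\ge1),$$
which exceeds $0.1018$ for $A=7/2$.

*Upper bounds.* Let $\Phi(M)=0$ for $M<1$ and $\Phi(M)=\min(\alpha M-\beta,\rho M)$ for $M\ge1$. The parameters, and the point $\tau$ where the two lines meet, are
$$(\alpha,\beta,\rho,\tau)=\begin{cases}(2/3,\ 1/3,\ 2/5,\ 5/4)&\text{for type sure},\\ (0.18,\ 0.154,\ 2/15,\ 3.3)&\text{for type exp}.\end{cases}$$
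The ratio $\Phi(M)/M$ is nondecreasing and at most $\rho$, and $\Phi$ is concave on $[1,\infty)$. We first prove that
$$T:=\Phi(M)+M\frac{L_\Phi(M,a)}a\ge w_\star(M)\qquad\text{for }M>1,\ \ 0<a\le M/2.\tag{6}$$
Using $L_\Phi\ge0$ and $M/a\ge2$, we distinguish three cases.

(a) If $M-a<1$, then $M<2$ and $L_\Phi=\Phi(M)$, so $T\ge3\Phi(M)$.

(b) If $a<1\le M-a$, then $L_\Phi/a$ is at least the left derivative of $\Phi$ at $M$. Hence $T\ge2\alpha M-\beta$ for $M\le\tau$, and $T\ge2\rho M$ for $M>\tau$.

(c) If $a\ge1$, then $M\ge2$, and concavity gives $T\ge3\Phi(M)-4\Phi(M/2)$. The right-hand side equals $\alpha M+\beta$ for $M\le\tau$, equals $(3\rho-2\alpha)M+4\beta$ for $\tau\le M\le2\tau$, and equals $\rho M$ for $M\ge2\tau$.

For type sure, we need $T\ge1$. In (a), $3\Phi(M)\ge3\Phi(1)=1$. In (b), the bounds are $(4M-1)/3$ for $1<M\le5/4$ and $4M/5$ for $M>5/4$. In (c), they are $4/3-2M/15$ for $M\le5/2$ and $2M/5$ for $M\ge5/2$. Each is at least 1.

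For type exp, we need $T\ge1-1/M$. By the inequality of arithmetic and geometric means, $pM+q\ge1-1/M$ holds for all $M>0$ whenever $4p\ge(1-q)^2$. This covers five of the six bounds:

| Case | $p$ | $q$ | $4p$ | $(1-q)^2$, rounded up |
|---|---|---|---|---|
| (a) | $0.54$ | $-0.462$ | $2.16$ | $2.138$ |
| (b), $M\le\tau$ | $0.36$ | $-0.154$ | $1.44$ | $1.332$ |
| (b), $M>\tau$ | $4/15$ | $0$ | $16/15$ | $1$ |
| (c), $M\le\tau$ | $0.18$ | $0.154$ | $0.72$ | $0.716$ |
| (c), $\tau\le M\le2\tau$ | $0.04$ | $0.616$ | $0.16$ | $0.148$ |

On the remaining range $M\ge6.6$, the function $2M/15+1/M$ is increasing and exceeds $1.03$. This proves (6).

We now deduce (4) for every $b>0$. For type sure, take $\Psi(M)=(1+b)\Phi(M/(1+b))$, and put $M'=M/(1+b)$ and $a'=a/(1+b)$. If $M>1+b$, then $M-b\ge M'>1$. Also, $\Psi(M)\ge\Phi(M')$ and $L_\Psi(M,a)/a=L_\Phi(M',a')/a'$. Thus (4) follows from (6) at $(M',a')$.

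For type exp, take $\Psi=\Phi$. Both lines $pM+q$ defining $\Phi$ satisfy $8p\ge(1-q)^2$, so $\Phi(M)\ge1-2/M$ for $M\ge1$. With $\lambda=b/M\in(0,1)$, the left-hand side of (4) equals
$$(1-\lambda)T+\lambda\Phi(M)\ge1-\frac{1+\lambda}M\ge1-\frac1{(1-\lambda)M}=w_{\rm exp}(M-b).$$
In both cases $\Psi(M)\le\rho M$, and Lemma 2 gives $c_\star\le\rho$. ∎

**Corollary 2** *Let $m\to\infty$ and $\epsilon\to0$, and let the label order be uniformly random. For every distribution, a regret of at most $\epsilon$ is guaranteed at an expected cost of at most $(\frac25+o(1))\,m/\epsilon$. An expected regret of at most $\epsilon$ is obtained at an expected cost of at most $(\frac2{15}+o(1))\,m/\epsilon$.*

## 5 CONCLUSIONS

The bound of [4] has the right order of growth when $\log(1/\epsilon)=o(m)$, but the same excess risk can be guaranteed at a fraction of the cost. For a given label order, the optimal saving is a factor of four, and Algorithm 1 attains it. With a random order, the optimal saving lies between $7.5$ and $10$. If the regret bound must hold in every run, a random order still saves a factor between $2.5$ and $32/9$. Optimizing the order gives no further asymptotic gain in the worst case.

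Although Algorithm 3 attains the constants $c_{\rm sure}$ and $c_{\rm exp}$, we have not determined them in closed form. Our lower bounds concern algorithms that access the base classifiers through evaluations and are accurate on every chain, so they leave room for methods that exploit a particular base learner. An empirical comparison on benchmark data also remains to be done.
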